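# Bootstrap Oversampling for Sizing SMARTs with Smoothly Distributed Treatment Contrasts: A Near Root-$n_0$ Rate and a Sharp Threshold at $n_0^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-stage Sequential Multiple Assignment Randomized Trial (SMART) can be sized by resampling $n$ subjects from a pilot study of size $n_0\le n$. Rose et al. (2019) support this procedure with a consistency theorem that gives no rate. We determine its accuracy when the data are bounded and non-degenerate and the treatment contrasts are smoothly distributed near zero. The analysis model may be misspecified. The distribution of the projection test statistic departs from normality by an explicit term of order $n^{-1/4}$. The bootstrap estimates this distribution with error $n_0^{-1/2}$, up to logarithms, simultaneously for all $n\ge n_0$, and the exponent cannot be improved. It recovers the $n^{-1/4}$ term when $n/n_0^2\to0$ and misses it entirely when $n/n_0^2\to\infty$. The same threshold governs consistency for the statistic used to guarantee a near-optimal regime. A rescaled procedure is free of this threshold. We also show that the original consistency theorem can fail under its stated assumptions.

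## 1 Introduction

A treatment regime specifies how treatment should be chosen at each stage of care from what is known about the patient at that stage (Murphy, 2003; Robins, 2004). SMARTs supply the data needed to estimate such regimes (Lavori and Dawson, 2000; Murphy, 2005). Most sample size methods for SMARTs concern the few regimes embedded in the design; see Petrakos et al. (2026) for a recent account.

Building on Laber et al. (2016), Rose et al. (2019) sized a SMART for the estimation of an optimal regime. Their projection-based procedure minimizes a Studentized value estimator over a confidence set for the $Q$-learning coefficients. The distribution of this minimum is estimated by oversampling a pilot study. Their Theorem 3.7 states that the estimate is consistent as the pilot size $n_0$ and the trial size $n$ diverge. Rose, Moodie and Shortreed (2022) carried the procedure to observational studies. The theorem does not say how accurate the estimated power is, or how large a trial a given pilot can be used to plan.

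General bootstrap theory does not answer these questions. Consistency for arbitrary resample sizes is classical (van der Vaart and Wellner, 1996, Section 3.6). For extrema over a fixed index set, error bounds were developed by Chernozhukov, Chetverikov and Kato (2014, 2016) and Chernozhukov et al. (2022). After the cube-root bound of Gao and Zhang (2026), near root-$n$ approximations without covariance restrictions were obtained by Chernozhukov et al. (2026) and Lopes and Masini (2026); see also Aronow and Lopatto (2026). Here, however, the index set is computed from the same data as the process, which is discontinuous in its index. Moreover, the bootstrap index set has diameter of order $n^{-1/2}$ and lies at distance of order $n_0^{-1/2}$ from the true coefficients. When $n\gg n_0$, the real and bootstrap minima are typically taken over disjoint sets.

Under the boundedness, smoothness and non-degeneracy conditions of Section 3, we make three contributions: (i) we replace consistency by a near root-$n_0$ error bound that is uniform in the trial size and the effect size, and whose exponent is sharp; (ii) we identify $n_0^2$, with no logarithmic gap, as the threshold for second-order accuracy of the estimated power and for first-order accuracy of the near-optimality criterion; and (iii) we give a procedure that remains accurate beyond this threshold. Our conditions are stronger than those of Rose et al. (2019). Some strengthening is unavoidable, because we exhibit a model that satisfies their conditions and violates their conclusion.

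Section 2 fixes notation. Section 3 states the results. Section 4 works through two generative models, and Section 5 lists open problems. Proofs are in the Supplemental Materials.

## 2 Setup and notation

The trial yields $n$ i.i.d. trajectories $(X_1,A_1,X_2,A_2,Y)$ with law $P$ and empirical measure $\mathbb P_n$. Each $A_t\in\{-1,1\}$ is assigned by a fair coin. We make the usual assumptions of (C1) sequential ignorability, (C2) positivity and (C3) consistency.

Let $H_{t,0},H_{t,1}$ be summaries of the history at stage $t$, and put $\mathbf C_t=(H_{t,0}^\top,A_tH_{t,1}^\top)^\top$. Let $O$ collect these summaries, the treatments and $Y$. The working $Q$-function at stage $t$ is $\mathbf C_t^\top\mu_t$, which need not be correct. For $\mu=(\mu_1,\mu_2)\in\mathbb R^d$ define
$$\bar Q_t(\mu)=H_{t,0}^\top\mu_{t,0}+|H_{t,1}^\top\mu_{t,1}|,\qquad I_t(\mu)=1\{A_tH_{t,1}^\top\mu_{t,1}>0\},$$
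$$e_2(\mu)=Y-\mathbf C_2^\top\mu_2,\qquad e_1(\mu)=\bar Q_2(\mu)-\mathbf C_1^\top\mu_1.$$
The $Q$-learning coefficient $\mu^*$ solves $P\mathbf C_te_t(\mu)=0$ for $t=1,2$. The augmented inverse probability weighted score is
$$\delta_\mu=\bar Q_1+2I_1(\bar Q_2-\bar Q_1)+4I_1I_2(Y-\bar Q_2),$$
with all terms evaluated at $\mu$. When ties have probability zero, $V^Q(\mu)=P\delta_\mu$ is the value of the regime indexed by $\mu$. Write $\widehat V_n^Q(\mu)$ and $\widehat\varsigma_n^2(\mu)$ for the sample mean and variance of $\delta_\mu$, and put $\varsigma^2=\operatorname{Var}\delta_{\mu^*}$.

Let $\widehat\mu_2$ be the least squares coefficient of $Y$ on $\mathbf C_2$, and $\widehat\mu_1(\mu_2)$ that of $\bar Q_2(\mu)$ on $\mathbf C_1$. Let $\widehat\Sigma_2$ and $\widehat\Sigma_1(\mu_2)$ be their sandwich covariance estimators. Fix $\varepsilon_1,\varepsilon_2>0$ with $\vartheta_1=\varepsilon_1+\varepsilon_2<1$. Let $\chi_t^2$ be the $1-\varepsilon_t$ chi-square quantile with $\dim\mathbf C_t$ degrees of freedom. The confidence set is
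$$\Xi_n=\left\{\mu:\ \sqrt n\,|\widehat\Sigma_2^{-1/2}(\mu_2-\widehat\mu_2)|\le\chi_2,\ \ \sqrt n\,|\widehat\Sigma_1(\mu_2)^{-1/2}\{\mu_1-\widehat\mu_1(\mu_2)\}|\le\chi_1\right\}.$$
With $\mathbb G_n=\sqrt n(\mathbb P_n-P)$, define
$$T_n(a)=\inf_{\mu\in\Xi_n}\frac{\mathbb G_n\delta_\mu+a}{\widehat\varsigma_n(\mu)},\qquad R_n=\sup_{\mu\in\Xi_n}\mathbb G_n\delta_\mu-\inf_{\mu\in\Xi_n}\mathbb G_n\delta_\mu .$$
These may be defined arbitrarily when a required inverse does not exist.

The pilot is an independent sample of size $n_0$ from $P$. A superscript $(b)$ marks a quantity computed from $n$ draws from $\mathbb P_{n_0}$, with $\mathbb P_{n_0}$ in place of $P$. We write $P_B$ for probability given the pilot.

Rose et al. (2019) choose $n$ to meet two goals.

- **(POW)** The test that rejects when $\inf_{\Xi_n}\{\widehat V_n^Q-z_{1-\vartheta_2}\widehat\varsigma_n/\sqrt n\}\ge B_0$ has power at least $1-\gamma+o(1)$ when $V^Q(\mu^*)\ge B_0+\eta$.
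- **(OPT)** The estimated regime has value at least $V^Q(\mu^*)-\epsilon$ with probability at least $1-\vartheta_1-\vartheta_2+o(1)$.

Their Theorem 3.7 asserts that $\sup_{|v|\le K}|P_B\{T_n^{(b)}(0)\ge v\}-P\{T_n(0)\ge v\}|\to0$ in probability.

## 3 Sample size procedures

Let $\Delta_t=H_{t,1}^\top\mu^*_{t,1}$ be the treatment contrast at stage $t$. When $I_t$ switches, the score jumps by
$$J_1=2(\bar Q_2-\bar Q_1)+4I_2(Y-\bar Q_2),\qquad J_2=4I_1(Y-\bar Q_2),$$
both evaluated at $\mu^*$. We assume:

- **(SM1)** $O$ is bounded. The matrices $M_t=P\mathbf C_t\mathbf C_t^\top$ and the covariance matrix of $\{\delta_{\mu^*},\mathbf C_1e_1(\mu^*),\mathbf C_2e_2(\mu^*)\}$ are positive definite.
- **(SM2)** For some $s_0>0$ and $t=1,2$, there are a finite measure $\nu_t$ and bounded functions $o_t(s,z)$ and $f_t(s,z)\ge0$, Lipschitz in $s\in[-s_0,s_0]$ uniformly in $z$, with the following properties. The point $o_t(s,z)$ is a possible value of $O$ at which $\Delta_t=s$, and for all bounded measurable $\varphi$,
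$$P\{\varphi(O)1_{|\Delta_t|\le s_0}\}=\int\!\!\int_{-s_0}^{s_0}\varphi\{o_t(s,z)\}f_t(s,z)\,ds\,\nu_t(dz).$$
- **(SM3)** $P(|\Delta_1|\le r,\ |\Delta_2|\le r)=O(r^2)$ as $r\to0$.
- **(SM4)** The following function, in which $J_t$ and $H_{t,1}$ are evaluated at $o_t(0,z)$, is not identically zero:
$$D(h)=\sum_{t=1}^2\int J_t^2\,|H_{t,1}^\top h_{t,1}|\,f_t(0,z)\,\nu_t(dz).$$

Condition (SM2) holds if $O$ is a function of $\Delta_t$ and other variables $z$, Lipschitz in $\Delta_t$, and $\Delta_t$ has a uniformly bounded and Lipschitz conditional density near zero given $z$. The variables $z$ may be discrete. It also holds, with $\nu_t=0$, if $\Delta_t$ is bounded away from zero. Condition (SM3) holds if the two contrasts have a bounded joint density. Condition (SM4) says that moving a decision boundary changes the score.

Put $\Sigma_t=M_t^{-1}P\{\mathbf C_t\mathbf C_t^\top e_t^2(\mu^*)\}M_t^{-1}$ and $L=M_1^{-1}P\{\mathbf C_1(H_{2,0}^\top,\operatorname{sgn}(\Delta_2)H_{2,1}^\top)\}$. The limiting shape of the confidence set is the symmetric convex body
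$$\mathcal E=\{h:\ |\Sigma_2^{-1/2}h_2|\le\chi_2,\ |\Sigma_1^{-1/2}(h_1-Lh_2)|\le\chi_1\}.$$
Let $\mathbb W$ be the continuous centered Gaussian field with $\mathbb W(0)=0$ and $\operatorname{Var}\{\mathbb W(h)-\mathbb W(h')\}=D(h-h')$. It is a superposition of Brownian motions, of the kind that arises in Kim and Pollard (1990). Define
$$\lambda=E\sup_{\mathcal E}\mathbb W,\qquad R_\infty=\sup_{\mathcal E}\mathbb W-\inf_{\mathcal E}\mathbb W.$$
By (SM4), $\lambda>0$.

### 3.1 Bootstrap power calculation

**Theorem 3.1.** *Assume (C1)–(C3) and (SM1)–(SM4), and fix $K>0$. There are constants $C,k$, depending only on $P$, the working models, $K$, $\varepsilon_1$ and $\varepsilon_2$, such that the following hold with $r_n=(\log n)^k/\sqrt n$.*

*(a) For every $n\ge2$,*
$$\sup_{a\in\mathbb R,\,|v|\le K}\left|P\{T_n(a)\ge v\}-\Phi\left(\frac{a-\lambda n^{-1/4}}{\varsigma}-v\right)\right|\le Cr_n.$$

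*(b) For every $n_0\ge2$, with probability at least $1-C/n_0$,*
$$\sup_{n\ge n_0}\ \sup_{a\in\mathbb R,\,|v|\le K}\left|P_B\{T_n^{(b)}(a)\ge v\}-P\{T_n(a)\ge v\}\right|\le Cr_{n_0}.$$

Part (b) with $a=0$ gives a rate for Theorem 3.7 of Rose et al. (2019). They treat the effect size term separately, in their Theorem 3.8. Uniformity in $a$ lets us treat the two terms together and so control the selected sample size.

Their choice $\widehat n$ is the smallest $n\ge n_0$ such that
$$P_B\left[\inf_{\mu\in\Xi_n^{(b)}}\frac{\mathbb G_n^{(b)}\delta_\mu+\sqrt n\min\{\widehat V^Q_{n_0}(\mu)-B_0,\eta\}}{\widehat\varsigma_n^{(b)}(\mu)}\ge z_{1-\vartheta_2}\right]\ge1-\gamma. \tag{1}$$
For $\gamma,\vartheta_2\in(0,1/2)$, let $n_\eta$ be the unique positive solution of
$$\sqrt n\,\eta=\varsigma(z_{1-\vartheta_2}+z_{1-\gamma})+\lambda n^{-1/4}.$$

**Corollary 3.2.** *Assume the conditions of Theorem 3.1, and fix $0<\eta_0<V^Q(\mu^*)-B_0$. With probability $1-O(1/n_0)$, uniformly in $\eta\in(0,\eta_0]$,*
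$$\widehat n=\max(n_\eta,n_0)\{1+O(r_{n_0})\},$$
*and a trial of size $\widehat n$ has power at least $1-\gamma-O(r_{n_0})$ given the pilot.*

### 3.2 How far a pilot can be oversampled

The normal approximation has error of exact order $n^{-1/4}$. The next result determines when the bootstrap does better. Let $\phi$ be the standard normal density.

**Theorem 3.3.** *Assume (C1)–(C3) and (SM1)–(SM4). Then $n^{1/4}R_n\leadsto R_\infty$. Let $n_0\to\infty$, and let $n\ge n_0$ be a deterministic sequence. The following limits hold in probability.*

*(a) If $n/n_0^2\to0$, then*
$$n^{1/4}\sup_{a\in\mathbb R,\,|v|\le K}\left|P_B\{T_n^{(b)}(a)\ge v\}-P\{T_n(a)\ge v\}\right|\to0,$$
$$\sup_s\left|P_B(n^{1/4}R_n^{(b)}\le s)-P(R_\infty\le s)\right|\to0.$$

*(b) If $n/n_0^2\to\infty$, then uniformly in $|v|\le K$,*
$$n^{1/4}\left[P_B\{T_n^{(b)}(0)\ge v\}-P\{T_n(0)\ge v\}\right]\to\lambda\phi(v)/\varsigma,$$
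*and $P_B(n^{1/4}R_n^{(b)}>s)\to0$ for every $s>0$.*

In part (b), $n/n_0^2$ may diverge arbitrarily slowly. Hence the bound in Theorem 3.1(b) cannot be replaced by any sequence of order $o(n_0^{-1/2})$, at any law that satisfies our assumptions.

The reason for the threshold is that the $n^{-1/4}$ term comes from subjects within distance $n^{-1/2}$ of a decision boundary. The pilot contains about $n_0/\sqrt n$ such subjects.

For (OPT), Rose et al. (2019) accept $n$ if the $1-\vartheta_2$ quantile of $R_n^{(b)}$ is at most $\epsilon\sqrt n$. Let $q$ be the same quantile of $R_\infty$. By Theorem 3.3, as $\epsilon\to0$ the population version of this criterion calls for
$$n_\epsilon=(q/\epsilon)^{4/3}$$
subjects. Consider a candidate $n=\lceil xn_\epsilon\rceil\ge n_0$ with $x>0$ fixed. If $n_0\epsilon^{2/3}\to\infty$, then with probability tending to one the bootstrap accepts the candidate when $x>1$ and rejects it when $x<1$. If $n_0\epsilon^{2/3}\to0$, it accepts with probability tending to one for each $x>0$, so it no longer verifies the sufficient condition on which the guarantee rests.

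### 3.3 Rescaling-based sample size procedure

Because the dependence on $n$ is now known, one can resample at size $n_0$ and extrapolate, in the spirit of Bickel and Yahav (1988). Define
$$\widehat\theta=-n_0^{1/4}\,\Phi^{-1}\left[P_B\{T_{n_0}^{(b)}(0)\ge0\}\right],$$
and let $\widehat q$ be the $1-\vartheta_2$ bootstrap quantile of $n_0^{1/4}R_{n_0}^{(b)}$.

**Corollary 3.4.** *Assume the conditions of Theorem 3.1.*

*(a) With probability at least $1-C/n_0$, for all $n\ge n_0$,*
$$\sup_{|v|\le K}\left|P\{T_n(0)\ge v\}-\Phi(-v-\widehat\theta n^{-1/4})\right|\le C(\log n_0)^k(n_0n)^{-1/4}.$$

*(b) Let $n_0\to\infty$ and $\epsilon\to0$ at arbitrary relative rates, and put $\widetilde n=\lceil(\widehat q/\epsilon)^{4/3}\rceil$. Then $\widetilde n/n_\epsilon\to1$ in probability. In a trial of size $n=\widetilde n$, any $\widetilde\mu$ that maximizes $\widehat V_n^Q$ over $\Xi_n$ to within $1/n$ satisfies (OPT).*

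The error in (a) is $o(n^{-1/4})$ however large $n$ is relative to $n_0$. A power calculation still requires an estimate of $\varsigma$.

## 4 Two generative models

The calculations in this section are analytic. Let $A_1,A_2,X',\upsilon$ be independent random signs, and let $X$ be uniform on $[-1,1]$ and independent of them. Take $X_2=(X,X')$, $H_{1,0}=H_{1,1}=1$ and $H_{2,0}=(1,A_1,X')^\top$.

First let $H_{2,1}=(1,X)^\top$ and $Y=A_1+X'+A_2X+\upsilon$. Then $\Delta_1=1$, $\Delta_2=X$, and (SM1)–(SM4) hold with $\varsigma^2=37/6$. We have $D(h)=4|h_0|$, where $h_0$ is the intercept coordinate of $h_{2,1}$. On $\mathcal E$ this coordinate ranges over $[-\chi_2,\chi_2]$, so the reflection principle gives $\lambda=4(\chi_2/\pi)^{1/2}$. For $\varepsilon_2=0.005$, $\lambda/\varsigma\approx1.84$. At $n=400$, an effect size for which the normal approximation gives $0.90$ receives $0.81$ from the approximation in Theorem 3.1(a).

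The second model is an exceptional law in the sense of Robins (2004). Bootstrap failure at non-regular parameter values is familiar from Andrews (2000) and Chakraborty, Murphy and Strecher (2010). Projection does not prevent it.

**Proposition 4.1.** *Let $H_{2,1}=1$, $Y=A_1+X'+\upsilon$ and $\varepsilon_2\le0.1$. The assumptions of Theorem 3.7 of Rose et al. (2019) hold, with a small closed ball about $\mu^*$ as the parameter set. If $n_0\to\infty$ and $n/n_0\to\infty$, then*
$$\limsup P\{T_n(0)\ge0\}\le0.41,\qquad P_B\{T_n^{(b)}(0)\ge0\}\to1/2\ \text{ in probability}.$$

## 5 Discussion

Under (SM1)–(SM4), oversampling captures the cost of projection when the pilot is much larger than the square root of the planned trial. When the pilot is much smaller than that, rescaling is preferable.

We have not optimized the logarithmic factors or treated the critical case in which $n/n_0^2$ has a finite positive limit. Our results concern bounded data in fixed dimension, and the constants are not uniform near exceptional laws. Sharp rates for a procedure that remains valid at such laws are left open.

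## Supplemental Materials

### S.1 Conventions and tools

Write $m=n_0$, $\rho=m^{-1/2}$ and $\ell=\log m$. We may assume that $m$ is large. Constants $C$ may change from line to line. The symbol $\tilde O(b)$ denotes a quantity bounded in norm by $C\ell^Cb$. "With high probability" (w.h.p.) means with probability at least $1-Cm^{-A}$, where $A$ can be fixed as large as we like.

For a law $F$, let $F_n$ be the empirical measure of $n$ draws, and redefine $\mathbb G_n=\sqrt n(F_n-F)$. Let $\mu_F$ be the $Q$-learning coefficient under $F$, and put $\varsigma_F^2=\operatorname{Var}_F\delta_{\mu_F}$. Write $P_F,E_F$ for sampling from $F$. The trial corresponds to $F=P$ and the bootstrap to $F=\mathbb P_m$.

We use three known results.

**Maximal inequality.** Each family of functions below is bounded and jointly semialgebraic in $O$ and a finite-dimensional parameter. It is therefore suitably measurable and VC-subgraph, with index independent of $m$ and $n$ (Stengle and Yukich, 1989). Suppose it has envelope $\bar f\le b$, that $(F\bar f^2)^{1/2}\le M\le b$, and that $\sup Ff^2\le\sigma^2\le M^2$. By Chernozhukov, Chetverikov and Kato (2014, Corollary 5.1),
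$$E_F\sup_f|\mathbb G_nf|\le C\left\{\sigma\sqrt{\log(2M/\sigma)}+bn^{-1/2}\log(2M/\sigma)\right\}. \tag{S1}$$
For a family bounded by a constant, apply (S1) and Talagrand's (1996) inequality at each dyadic $\sigma\ge N^{-2}$. For any $N\ge2$, with probability at least $1-CN^{-A}$,
$$|\mathbb G_nf|\le C\log N\,\{(Ff^2)^{1/2}+n^{-1/2}+N^{-2}\}\quad\text{for all }f. \tag{S2}$$

**Gaussian coupling** (Zaitsev, 1987, with Strassen's theorem). Let $S$ be a sum of independent centered vectors in fixed dimension, each of norm at most $b$. For each $x>0$, there is a coupling with a centered Gaussian vector $S'$ of the same covariance such that $P(|S-S'|>x)\le Ce^{-x/(Cb)}$.

**Gaussian comparison** (Chatterjee, 2005). If the increment variances of two centered Gaussian vectors in $\mathbb R^p$ differ by at most $\iota$, then their expected maxima differ by at most $\sqrt{\iota\log p}$.

### S.2 Expected maxima

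Let $w(\Sigma)=E\max_jZ_j$ for $Z\sim N(0,\Sigma)$ in $\mathbb R^p$. The next lemma is a version for expectations of the root-$n$ approximations cited in Section 1, and we claim no novelty for its rate. Convexity of the cells on which a coordinate is maximal is used in a related way by Gao and Zhang (2026).

**Lemma S.1.** *Let $\xi_1,\dots,\xi_n\in\mathbb R^p$ be i.i.d. and centered with covariance $\Sigma$. Put $\ell_*=\log(2pn)$.*

*(a) If $E\exp(\xi_{1j}^2/B^2)\le2$ for all $j$, then*
$$\Big|E\max_jn^{-1/2}\sum_i\xi_{ij}-w(\Sigma)\Big|\le CB\ell_*^{5/2}/\sqrt n.$$

*(b) Suppose $\|\xi_1\|_\infty\le B$, and let $\widehat\Sigma$ be the empirical covariance. For $x\ge1$, with probability at least $1-Ce^{-x}$,*
$$|w(\widehat\Sigma)-w(\Sigma)|\le CB(\ell_*^{5/2}+x\ell_*^{1/2})/\sqrt n.$$

*Proof.* We use a standard entropy bound. If $G$ is a standard Gaussian vector and $\mathsf j$ is any random index in $\{1,\dots,p\}$, then
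$$E|E(G\mid\mathsf j)|^2\le2\log p. \tag{S3}$$
Indeed, for $u_j=E(G\mid\mathsf j=j)$, Jensen's inequality gives $e^{|u_j|^2}\le E(e^{u_j^\top G}\mid\mathsf j=j)\le e^{|u_j|^2/2}/P(\mathsf j=j)$. Take logarithms and average over $j$.

(a) Put $b=4B\sqrt{\ell_*}$ and $\beta=\sqrt n/b$. The function $\Psi(x)=\beta^{-1}\log\sum_je^{\beta x_j}$ is within $\beta^{-1}\log p$ of $\max_jx_j$. For $t>0$ let
$$\Psi_t(x)=E\Psi(x+\sqrt t\,\Sigma^{1/2}G),\qquad p_j=\partial_j\Psi_t.$$
The $p_j$ are positive and sum to one. Each $\partial_j\Psi$ is log-concave, so each $p_j$ is log-concave by Prékopa's (1973) theorem.

Let $\|y\|_\infty\le1/\beta$ and $s_j=y^\top\nabla\log p_j(x)$. Then $|s_j|\le2$, and log-concavity gives
$$d_j(y):=p_j(x+y)-p_j(x)-y^\top\nabla p_j(x)\le p_j(x)(e^{s_j}-1-s_j)\le2p_j(x)s_j^2.$$
Since $\sum_jd_j(y)=0$, it follows that $\sum_j|d_j(y)|\le4\sum_jp_j(x)s_j^2$. The remainder in the second-order Taylor expansion of $\Psi_t(x+y)$ about $x$ equals $\int_0^1\sum_jy_jd_j(uy)\,du$. Its absolute value is therefore at most
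$$2\beta^{-1}\sum_j\{y^\top\nabla p_j(x)\}^2/p_j(x).$$

Given $G$, draw $\mathsf j$ with probabilities $\partial_j\Psi(x+\sqrt t\,\Sigma^{1/2}G)$. Gaussian integration by parts and (S3) give
$$\sum_j\nabla p_j^\top\Sigma\nabla p_j/p_j=t^{-1}E|E(G\mid\mathsf j)|^2\le2t^{-1}\log p.$$
Now let $y=\xi/\sqrt n$, where $\xi$ is either $\xi_1$ or $N(0,\Sigma)$. On $\{\|\xi\|_\infty\le b\}$ the expected absolute remainder is at most $Cb\log p/(tn^{3/2})$. On the complement, use the elementary bound $C\beta^2\|y\|_\infty^3$. Sub-Gaussian tails give $E\|\xi\|_\infty^31_{\|\xi\|_\infty>b}\le CB^3/n^2$, so this part is at most $CBn^{-5/2}$.

Replace the summands by Gaussian vectors one at a time. The first replacement costs at most $CB\sqrt{\ell_*/n}$, because $\Psi$ is 1-Lipschitz in the maximum norm. After $i\ge1$ replacements, use the bounds above with $t=i/n$. The Taylor polynomials have equal expectations, so the next replacement costs at most $Cb\log p/(i\sqrt n)+CBn^{-5/2}$. Summing proves (a).

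(b) Let $W=E_G\max_jn^{-1/2}\sum_iG_i\xi_{ij}$. Then $|W-w(\widehat\Sigma)|\le\|n^{-1}\sum_i\xi_i\|_\infty$, which Hoeffding's inequality controls. Part (a), applied to $G_i\xi_i$, controls $|EW-w(\Sigma)|$.

Let $W_i$ be $W$ with the $i$th term omitted, and let $\mathsf j$ be the first maximizing index in $W$. Jensen's inequality and the choice of $\mathsf j$ give
$$0\le W-W_i\le n^{-1/2}E_G(G_i\xi_{i\mathsf j})\le Bn^{-1/2}E_G|E_G(G_i\mid\mathsf j)|.$$
By (S3), $\sum_i(W-W_i)^2\le s^2:=2B^2\ell_*/n$. For $|u|\le1/s$, the Efron–Stein inequality gives $\operatorname{Var}(e^{uW/2})\le(e/4)u^2s^2Ee^{uW}$. Thus $\mathcal M(u)=Ee^{u(W-EW)}$ satisfies
$$\{1-(e/4)u^2s^2\}\,\mathcal M(u)\le\mathcal M(u/2)^2.$$
Iterating, as in Boucheron, Lugosi and Massart (2013, Section 3.6), gives $\mathcal M(\pm1/s)\le C$. Hence $P(|W-EW|>xs)\le Ce^{-x}$. ∎

### S.3 Local behavior of the score and the confidence set

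Define the slab $\mathcal S(x,r)=\{\min_t|H_{t,1}^\top x_{t,1}|\le r\}$. Because the data are bounded, for $\mu,x$ near $\mu^*$,
$$|\delta_\mu-\delta_x|\le C|\mu-x|+C1_{\mathcal S(x,C|\mu-x|)}. \tag{S4}$$

**Lemma S.2.** *Uniformly for $x$ near $\mu^*$, $P\mathcal S(x,r)\le Cr$. If $\mu,\mu'$ are within a small distance $r$ of $\mu^*$, then $P(\delta_\mu-\delta_{\mu'})^2=D(\mu-\mu')+O(r^2)$.*

*Proof.* Along $o_t(s,z)$ we have $H_{t,1}^\top x_{t,1}=s+H_{t,1}(s,z)^\top(x_{t,1}-\mu^*_{t,1})$. For $x$ near $\mu^*$ this increases in $s$ with slope at least $1/2$. Since $f_t$ is bounded, the first claim follows.

For $x=\mu$, the zero of this function is $-H_{t,1}(0,z)^\top(\mu_{t,1}-\mu^*_{t,1})+O(r^2)$. Up to a null set, $\mathcal B_t=\{I_t(\mu)\ne I_t(\mu')\}$ is the event that $s$ lies between the zeros for $\mu$ and $\mu'$. It has probability $O(r)$.

Outside $\mathcal B_1\cup\mathcal B_2$ the score difference is $O(r)$. The event $\mathcal B=\{|\Delta_1|\le Cr,|\Delta_2|\le Cr\}$ has probability $O(r^2)$ by (SM3). On $\mathcal B_t\setminus\mathcal B$, the indicator of the other stage is the same at $\mu$, $\mu'$ and $\mu^*$, and it does not change when $s$ is moved to zero. On that event,
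$$(\delta_\mu-\delta_{\mu'})^2=J_t^2\{o_t(0,z)\}+O(r).$$
Integrate between the two zeros, using $f_t(s,z)=f_t(0,z)+O(r)$. ∎

Call $F$ *typical* if $|(F-P)f|\le C\ell\{\rho(Pf^2)^{1/2}+1/m\}$ for all $f$ in the finitely many bounded families used below. These consist of slab indicators and of polynomials of fixed degree in $O$, the residuals and the scores. The law $P$ is typical, and $\mathbb P_m$ is typical w.h.p. by (S2).

For typical $F$ and $\mu,x$ near $\mu^*$, the normal equations, (S4) and Lemma S.2 give
$$\begin{gathered}|\mu_F-\mu^*|\le C\ell\rho,\qquad \varsigma_F=\varsigma+\tilde O(\rho),\qquad F\mathcal S(x,r)=\tilde O(r+1/m),\\ F|\delta_\mu-\delta_x|+F(\delta_\mu-\delta_x)^2=\tilde O(|\mu-x|+1/m).\end{gathered} \tag{S5}$$

Call a parameter *local* if it is within $C_0\ell\rho$ of $\mu^*$, for a sufficiently large constant $C_0$. Fix the deterministic slab $\mathcal S=\mathcal S(\mu^*,\ell^2\rho)$, and put $g_\mu=\delta_\mu1_{\mathcal S}$. Outside $\mathcal S$ all local parameters recommend the same treatments, so $\delta_\mu$ is Lipschitz in local $\mu$ there. Hence, for local $\mu,\mu'$ within $r$ of $\mu^*$,
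$$\operatorname{Var}_P(g_\mu-g_{\mu'})=D(\mu-\mu')+O(r^2). \tag{S6}$$

Define $\psi_2=M_2^{-1}\mathbf C_2e_2(\mu^*)$, $\psi_1=M_1^{-1}\mathbf C_1e_1(\mu^*)+L\psi_2$, $\psi=(\psi_1,\psi_2)$ and $U_n=\mathbb G_n\psi$.

**Lemma S.3.** *Let $F$ be typical and $n\ge m$.*

*(a) Let $m\le N\le n$ and $s=F\mathcal S(\mu_F,C\log N/\sqrt n)$, with $C$ sufficiently large. With probability at least $1-CN^{-A}$, every $\mu\in\Xi_n$ satisfies*
$$|\mu-\mu_F|\le\frac{C\log N}{\sqrt n},\qquad|\widehat\varsigma_n(\mu)-\varsigma_F|\le C\Big(\frac{\log N}{\sqrt n}+s\Big),$$
$$|\mathbb G_n(\delta_\mu-\delta_{\mu_F})|\le C(\log N)^2(\sqrt s+N^{-1/2}).$$

*(b) There is a deterministic $\kappa=\tilde O(\rho)$ such that w.h.p.*
$$U_n+(1-\kappa)\mathcal E\subseteq\sqrt n(\Xi_n-\mu_F)\subseteq U_n+(1+\kappa)\mathcal E.$$

*Proof.* With $\widehat M_t=F_n\mathbf C_t\mathbf C_t^\top$, the normal equations give
$$\begin{aligned}\sqrt n(\widehat\mu_2-\mu_{F,2})&=\widehat M_2^{-1}\mathbb G_n\mathbf C_2e_2(\mu_F),\\ \sqrt n\{\widehat\mu_1(\mu_2)-\mu_{F,1}\}&=\widehat M_1^{-1}\left[\mathbb G_n\mathbf C_1e_1(\mu_F)+\sqrt nF_n\mathbf C_1\{\bar Q_2(\mu)-\bar Q_2(\mu_F)\}\right].\end{aligned} \tag{S7}$$
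On the event (S2), the design and sandwich matrices are close to $M_t$ and $\Sigma_t$, and the empirical process terms are $O(\log N)$. Since $\bar Q_2$ is Lipschitz, the first bound in (a) follows. The other two follow from (S2) and (S4).

For (b), take $N=m$ and $\mu=\mu_F+h/\sqrt n$ with $|h|\le C\ell$. The design and sandwich matrices equal their limits up to $\tilde O(\rho)$. By (S2), replacing $e_t(\mu_F)$ by $e_t(\mu^*)$ in (S7) also costs $\tilde O(\rho)$. Outside $\mathcal S$,
$$\sqrt n\{\bar Q_2(\mu)-\bar Q_2(\mu_F)\}=(H_{2,0}^\top,\operatorname{sgn}(\Delta_2)H_{2,1}^\top)h_2.$$
On $\mathcal S$ both sides are $O(\ell)$, and $F_n\mathcal S=\tilde O(\rho)$. The two norms that define $\Xi_n$ therefore equal
$$|\Sigma_2^{-1/2}(h_2-U_{n,2})|\quad\text{and}\quad|\Sigma_1^{-1/2}\{h_1-U_{n,1}-L(h_2-U_{n,2})\}|$$
up to $\tilde O(\rho)$. This gives both inclusions. ∎

### S.4 Removing the randomness of the index set

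The local fluctuations of the process come from observations in $\mathcal S$, while the location of $\Xi_n$ comes mostly from the others. The next lemma separates the two.

Let $\Gamma$ be the covariance of $(\delta_{\mu^*},\psi)$ under $P$, which is positive definite by (SM1). Let $p(y,u)$ be the $N(0,\Gamma)$ density and $p(u)$ its marginal in $u$. Both are at most $Ce^{-|u|^2/C}$. Write $\operatorname{osc}$ for supremum minus infimum, and put
$$\mathcal K(x,b)=x+b\mathcal E/\sqrt n,\qquad x_u=\mu_F+u/\sqrt n,$$
$$w_F(x,b)=E_F\sup_{\mathcal K(x,b)}(-\mathbb G_ng_\mu),\qquad \pi_F(x,b;s)=P_F\Big(n^{1/4}\operatorname*{osc}_{\mathcal K(x,b)}\mathbb G_ng_\mu\le s\Big).$$

**Lemma S.4.** *Let $F$ be typical, $m\le n\le m^{5/2}$ and $\tau=n^{-1/2}+1/m$. For $y=v\varsigma_F-a$, define*
$$\mathcal A(b)=1-\Phi(y/\varsigma_F)-\int_{|u|\le\ell}p(y,u)\,w_F(x_u,b)\,du.$$
*There is $\kappa=\tilde O(\rho)$ such that, uniformly in $a\in\mathbb R$ and $|v|\le K$,*
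$$\mathcal A(1+\kappa)-\tilde O(\sqrt{\tau\rho})\le P_F\{T_n(a)\ge v\}\le\mathcal A(1-\kappa)+\tilde O(\sqrt{\tau\rho}).$$
*Moreover, for each fixed $\iota>0$, the probability $P_F(n^{1/4}R_n\le s)$ lies, up to $o(1)$, between the two integrals*
$$\int_{|u|\le\ell}p(u)\,\pi_F(x_u,1\pm\kappa;s\mp\iota)\,du.$$

*Proof.* Let $\mathcal G$ record which draws fall in $\mathcal S$ and the values of those draws. The process $\mathbb G_ng_\mu$ is $\mathcal G$-measurable, and so is
$$\Lambda(u,b)=\sup_{\mu\in\mathcal K(x_u,b)}\{-\mathbb G_n(g_\mu-g_{\mu_F})\}.$$
Its mean is $w_F(x_u,b)$. By (S2) and (S5), w.h.p. $\Lambda(u,b)=\tilde O(\sqrt\tau)$ for all $|u|\le\ell$ and $b\le2$.

Put $\varphi=(\delta_{\mu_F},\psi)$ and $\bar\varphi=F(\varphi\mid\mathcal S^c)$. Then
$$\mathbb G_n\varphi=\omega+n^{-1/2}\sum_{i:\,O_i\notin\mathcal S}\{\varphi(O_i)-\bar\varphi\},\qquad\omega=\mathbb G_n\{(\varphi-\bar\varphi)1_{\mathcal S}\}.$$
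The vector $\omega$ is $\mathcal G$-measurable. Given $\mathcal G$, the second term is a sum of independent bounded centered vectors, with covariance $\Gamma'=F_n(\mathcal S^c)\operatorname{Cov}_F(\varphi\mid\mathcal S^c)$. Since $F\mathcal S=\tilde O(\rho)$, w.h.p. $\omega=\tilde O(\sqrt\rho)$ and $\Gamma'=\Gamma+\tilde O(\rho)$.

Apply Zaitsev's coupling conditionally on $\mathcal G$. We obtain $(Z',U')$ with conditional law $N(\omega,\Gamma')$ such that w.h.p. $\mathbb G_n\varphi=(Z',U')+\tilde O(n^{-1/2})$ and $|U'|\le\ell$. After enlarging $\kappa$, Lemma S.3(b) holds with $U'$ in place of $U_n$.

By (S2), w.h.p. $\mathbb G_n\{(\delta_\mu-\delta_{\mu_F})1_{\mathcal S^c}\}=\tilde O(n^{-1/2})$ on $\Xi_n$. By Lemma S.3(a), $\widehat\varsigma_n=\varsigma_F+\tilde O(\tau)$ there. Thus, outside an event of probability $O(m^{-A})$,
$$\{Z'\ge y+\Lambda(U',1+\kappa)+\tilde O(\tau)\}\subseteq\{T_n(a)\ge v\}\subseteq\{Z'\ge y+\Lambda(U',1-\kappa)-\tilde O(\tau)\}.$$

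Work on the $\mathcal G$-measurable event where the bounds on $\Lambda$, $\omega$ and $\Gamma'$ hold. The density of $Z'$ given $(\mathcal G,U')$ is bounded, so the shifts $\tilde O(\tau)$ change probabilities by $\tilde O(\tau)$. The $N(\omega,\Gamma')$ density $p'$ satisfies $|p'(z,u)-p(y,u)|\le C|z-y|+\tilde O(\sqrt\rho)$. Since $\tau\le2\rho$,
$$\begin{aligned}&P(Z'\ge y,|U'|\le\ell\mid\mathcal G)-P\{Z'\ge y+\Lambda(U',b),|U'|\le\ell\mid\mathcal G\}\\&\quad=\int_{|u|\le\ell}\int_y^{y+\Lambda(u,b)}p'(z,u)\,dz\,du=\int_{|u|\le\ell}p(y,u)\Lambda(u,b)\,du+\tilde O(\sqrt{\tau\rho}).\end{aligned}$$
Take expectations. The excluded event contributes a negligible amount because $|\Lambda|\le C\sqrt n\le Cm^{5/4}$ always. The coupling and the Berry–Esseen theorem give $P(Z'\ge y)=1-\Phi(y/\varsigma_F)+\tilde O(n^{-1/2})$. This proves the first assertion.

Likewise, w.h.p. and up to $\tilde O(n^{-1/2})$, $R_n$ lies between the oscillations of $\mathbb G_ng_\mu$ over the two sets $\mathcal K(x_{U'},1\pm\kappa)$. On the event above, the conditional law of $U'$ is within $\tilde O(\sqrt\rho)$ of $p(u)\,du$ in total variation. The second assertion follows. ∎

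### S.5 Proof of Theorem 3.1

We first show that for $F=P$, and w.h.p. for $F=\mathbb P_m$,
$$w_F(x,b)=\lambda\sqrt b\,n^{-1/4}+\tilde O(\rho), \tag{S8}$$
simultaneously for local $x$, $b\in[1/2,2]$ and $m\le n\le m^{5/2}$.

Fix $(x,b,n)$ and let $\mathcal K'=\mathcal K(x,b)\cap m^{-2}\mathbb Z^d$. This is a $Cm^{-2}$-net of $\mathcal K(x,b)$ with at most $m^C$ points. For typical $F$, (S2) and (S5) show that restricting the supremum to $\mathcal K'$ changes $w_F$ by $\tilde O(\rho)$.

Let $\Sigma_F$ be the covariance of $(g_\mu)_{\mu\in\mathcal K'}$ under $F$. Lemma S.1(a) gives $w_F(x,b)=w(\Sigma_F)+\tilde O(\rho)$. Lemma S.1(b), applied to the $m$ pilot observations, gives $w(\Sigma_{\mathbb P_m})=w(\Sigma_P)+\tilde O(\rho)$ w.h.p. By (S6) and the Gaussian comparison,
$$w(\Sigma_P)=E\max_{\mu\in\mathcal K'}\mathbb W(\mu-\mu^*)+\tilde O(\rho).$$
Since $D(h)\le C|h|$, Dudley's entropy bound lets us restore $\mathcal K(x,b)$ at cost $\tilde O(1/m)$. The field has stationary increments and $D$ is homogeneous of degree one, so the resulting expectation is $\lambda\sqrt b\,n^{-1/4}$.

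Take a union bound over $n$, lattice points $x\in m^{-2}\mathbb Z^d$, and $b\in m^{-1}\mathbb Z\cap[1/4,3]$. There are polynomially many relevant triples. Every other $\mathcal K(x,b)$ is sandwiched between two such sets whose values of $b$ differ from its own by $O(m^{-3/4})$. This proves (S8).

Insert (S8) in Lemma S.4, and use $\int_{|u|\le\ell}p(y,u)\,du=\phi(y/\varsigma)/\varsigma+O(1/m)$. This gives
$$P_F\{T_n(a)\ge v\}=1-\Phi(y/\varsigma_F)-\lambda n^{-1/4}\phi(y/\varsigma)/\varsigma+\tilde O(\rho). \tag{S9}$$
For $n>m^{5/2}$, use Lemma S.3(a) with $N=m$, where $s=\tilde O(1/m)$, together with the Berry–Esseen theorem. This gives (S9) again, because $n^{-1/4}\le\rho$.

Since $\varsigma_F=\varsigma+\tilde O(\rho)$ and $|v|\le K$, the right side of (S9) equals $\Phi\{(a-\lambda n^{-1/4})/\varsigma-v\}+\tilde O(\rho)$, uniformly in $a$. Taking $F=P$ and $m=n$ proves (a). Comparing $F=\mathbb P_m$ with $F=P$ proves (b). ∎

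### S.6 Proof of Theorem 3.3

The variable $R_\infty$ is a nonzero continuous seminorm of a centered Gaussian element of $C(\mathcal E)$. Its distribution function is log-concave (Borell, 1974), vanishes at zero, and lies strictly between zero and one on $(0,\infty)$. It is therefore continuous and strictly increasing on $[0,\infty)$.

Write $\widehat\mu=\mu_{\mathbb P_m}$. For $n\le m^{5/2}$, the error $\tilde O(\sqrt{\tau\rho})$ in Lemma S.4 is $o(n^{-1/4})$. We cannot use (S8), since its union bound costs logarithms.

**Step 1: deterministic centers.** Suppose $\sqrt n/m\to0$. Let $F\in\{P,\mathbb P_m\}$, and let $x=\mu^*+O(\rho)$ be deterministic. For $h\in2\mathcal E$ put $f_h=n^{1/4}(g_{x+h/\sqrt n}-g_x)$. By (S4),
$$|f_h-f_{h'}|\le Cn^{-1/4}+Cn^{1/4}1_{\mathcal S(x+h'/\sqrt n,\ C|h-h'|/\sqrt n)}. \tag{S10}$$
The family therefore has an envelope with $\bar f\le Cn^{1/4}$ and $P\bar f^2\le C$.

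Pilot averages of $f_h$, $f_hf_{h'}$ and $\bar f^2$ have variance $O(\sqrt n/m)\to0$. By (S6), $\operatorname{Var}_P(f_h-f_{h'})=D(h-h')+O(\sqrt n/m)$. Lindeberg's theorem now shows that the conditional finite-dimensional laws of $\mathbb G_nf_h$ converge in probability to those of $\mathbb W$. Their second moments converge as well.

Fix a finite $\iota$-net of $2\mathcal E$, and let $h'$ be the net point nearest to $h$. Chebyshev's inequality, applied to the finitely many slabs in (S10), gives $\sup_hF(f_h-f_{h'})^2\le C\iota+o_P(1)$. By (S1),
$$E_F\sup_h|\mathbb G_n(f_h-f_{h'})|\le C\sqrt{\iota\log(1/\iota)}+o_P(1).$$
It follows that, for fixed $b\in[1/2,2]$ and $s$,
$$n^{1/4}w_F(x,b)\to\lambda\sqrt b,\qquad\pi_F(x,b;s)\to P(\sqrt b\,R_\infty\le s) \tag{S11}$$
in probability. Also, (S1) gives $0\le n^{1/4}w_F(x,b)\le C\{1+(F\bar f^2)^{1/2}\}$. This is bounded in $L^2$, uniformly over local $x$. Hence (S11) also holds in $L^1$.

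Take $F=P$ and $m=n$. Lemma S.4, (S11) and dominated convergence give $n^{1/4}R_n\leadsto R_\infty$.

**Step 2: the pilot center when $n/m^2\to0$.** We first claim that
$$\widehat\mu=\mu^*+\mathbb P_m\psi+O_P(1/m).$$
Use (S7) with $F=P$ and sample size $m$. The matrix errors are $O_P(\rho)$. The error from linearizing $\bar Q_2$ is at most $C|\widehat\mu_2-\mu_2^*|\,\mathbb P_m(|\Delta_2|\le C|\widehat\mu_2-\mu_2^*|)$. This is $O_P(1/m)$ by Lemma S.2 and Markov's inequality, which proves the claim.

Let $\mathcal G_0$ record which pilot observations fall in $\mathcal S$ and their values. Because $g_\mu$ vanishes outside $\mathcal S$, the functions $w_{\mathbb P_m}$ and $\pi_{\mathbb P_m}$ are $\mathcal G_0$-measurable.

Choose $b_m\to\infty$ with $b_m\sqrt n/m\to0$. Decompose $\sqrt m\,\mathbb P_m\psi$ as in Lemma S.4. With probability tending to one, Zaitsev's coupling places it within $b_m\rho$ of a vector that is Gaussian given $\mathcal G_0$. The conditional law of that vector converges to $p(u)\,du$ in total variation, in probability. A conditional maximal coupling therefore yields a vector $\zeta$ with density $p(u)$, independent of $\mathcal G_0$, such that
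$$\sqrt n(\widehat\mu-\mu^*-\rho\zeta)=o_P(1).$$

Fix $\iota\in(0,1/2)$ and put $x'_u=\mu^*+\rho\zeta+u/\sqrt n$. With probability tending to one, for all $u$,
$$\mathcal K(x'_u,1-\iota)\subseteq\mathcal K(\widehat\mu+u/\sqrt n,1\pm\kappa)\subseteq\mathcal K(x'_u,1+\iota).$$
By independence, (S11) applies to $x'_u$ conditionally on $\zeta$, for each fixed $u$. Integrate over $|\zeta|,|u|\le\ell$ by dominated convergence, and then let $\iota\to0$. This gives
$$\int_{|u|\le\ell}e^{-|u|^2/C}\left|n^{1/4}w_{\mathbb P_m}(\widehat\mu+u/\sqrt n,1\pm\kappa)-\lambda\right|du=o_P(1).$$
The same holds with $\pi_{\mathbb P_m}(\cdot\,;s)$ in place of $n^{1/4}w_{\mathbb P_m}$ and $P(R_\infty\le s)$ in place of $\lambda$.

Lemma S.4 now gives (S9) with error $o_P(n^{-1/4})$. Moreover, (S1), (S4) and Lemma S.2 give $\varsigma_{\mathbb P_m}-\varsigma=O_P(\rho)=o_P(n^{-1/4})$. With Theorem 3.1(a), this proves the first limit in (a). The second follows from the last assertion of Lemma S.4 and the continuity of the law of $R_\infty$.

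**Step 3: the case $n/m^2\to\infty$.** Let $\mathcal N_i$ be the event that, with observation $i$ omitted, the pilot design matrices and coefficients are within a small fixed distance of their limits. The intersection $\mathcal N=\bigcap_i\mathcal N_i$ has probability tending to one.

Fix the other observations so that $\mathcal N_i$ holds. By the normal equations, $\widehat\mu$ is close to $\mu^*$ and is a $(C/m)$-Lipschitz function of $O_i$. Along $O_i=o_t(s,z)$, the map $s\mapsto H_{t,1}^\top\widehat\mu_{t,1}$ therefore still increases with slope at least $1/2$. Integrating over $O_i$ and averaging over $i$ gives
$$E\{1_{\mathcal N}\,\mathbb P_m\mathcal S(\widehat\mu,r)\}\le Cr\quad\text{for every }r>0. \tag{S12}$$

By passing to subsequences, it suffices to treat two cases.

First suppose $n\le m^{5/2}$. For $|u|\le\ell$ put $\mathcal S_u=\mathcal S(\widehat\mu,C(1+|u|)/\sqrt n)$. Outside $\mathcal S_u$, the difference $g_\mu-g_{\widehat\mu}$ is $\tilde O(n^{-1/2})$ for $\mu\in\mathcal K(x_u,2)$. Each pilot observation inside $\mathcal S_u$ has a resampling count with standard deviation at most $\sqrt{n/m}$. Thus, by (S1),
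$$E_{\mathbb P_m}\sup_{\mathcal K(x_u,2)}|\mathbb G_n(g_\mu-g_{\widehat\mu})|\le C\sqrt m\,\mathbb P_m\mathcal S_u+\tilde O(n^{-1/2}).$$
By (S12), the integral of this bound against $e^{-|u|^2/C}$ is $O_P(\sqrt{m/n})=o_P(n^{-1/4})$. Lemma S.4 and Markov's inequality give
$$\sup_{|v|\le K}\left|P_B\{T_n^{(b)}(0)\ge v\}-\Phi(-v)\right|=o_P(n^{-1/4}),\qquad P_B(n^{1/4}R_n^{(b)}>s)=o_P(1). \tag{S13}$$

Now suppose $n>m^{5/2}$. Then $m\log n/\sqrt n\to0$. By (S12), with probability tending to one no pilot observation lies in $\mathcal S(\widehat\mu,C\log n/\sqrt n)$. Lemma S.3(a) with $N=n$ and the Berry–Esseen theorem give (S13) again.

Comparing (S13) with Theorem 3.1(a) proves (b). ∎

### S.7 Remaining proofs

*Proof of Corollary 3.2.* For a typical pilot, Lemma S.3(a) and (S5) show that w.h.p. $\widehat V^Q_m-B_0>\eta_0$ throughout $\Xi_n^{(b)}$. The minimum in (1) then equals $\eta$. Put $h(n)=\sqrt n\,\eta-\lambda n^{-1/4}$. By Theorem 3.1, the left side of (1) is $\Phi\{h(n)/\varsigma-z_{1-\vartheta_2}\}+O(r_m)$, uniformly in $n\ge m$ and $\eta$.

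The number $h(n_\eta)=\varsigma(z_{1-\vartheta_2}+z_{1-\gamma})$ is a positive constant. We have $h(xn_\eta)\ge\sqrt x\,h(n_\eta)$ for $x\ge1$, and the reverse inequality for $x\le1$. Among $n\ge m$, therefore, (1) holds when $n\ge(1+Cr_m)n_\eta$ and fails when $n\le(1-Cr_m)n_\eta$. This proves the claim about $\widehat n$.

In the trial, w.h.p. $V^Q-B_0\ge\eta$ throughout $\Xi_n$. On that event, $T_n(\sqrt n\,\eta)\ge z_{1-\vartheta_2}$ implies rejection. Apply Theorem 3.1(b) at $n=\widehat n$. ∎

*Proof of Corollary 3.4.* Theorem 3.1 at $n=m$ gives $|\widehat\theta-\lambda/\varsigma|\le Cm^{1/4}r_m$. Substitute this in Theorem 3.1(a), and use $n^{1/4}r_n\le Cm^{1/4}r_m$ for $n\ge m$. This proves (a).

Theorem 3.3(a) at $n=m$ gives $\widehat q\to q$ in probability. Hence $\widetilde n/n_\epsilon\to1$ and $\epsilon\widetilde n^{3/4}\to q$. The event $\mu^*\in\Xi_n$ has limiting probability at least $1-\vartheta_1$, and on it
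$$V^Q(\mu^*)-V^Q(\widetilde\mu)\le R_n/\sqrt n+1/n.$$
Since the trial is independent of the pilot and $n^{1/4}R_n\leadsto R_\infty$, the right side at $n=\widetilde n$ is at most $\epsilon$ with limiting probability $1-\vartheta_2$. ∎

*Proof of Proposition 4.1.* Here $\mu^*_{2,1}=0$. Put $I=1_{A_1=1}$, and define
$$\delta^0=1+2IX',\qquad\delta^\pm=\delta^0+4I1_{A_2=\pm1}\upsilon.$$
Near $\mu^*$, $\delta_\mu$ is within $C|\mu-\mu^*|$ of $\delta^+$, $\delta^-$ or $\delta^0$, according to the sign of $\mu_{2,1}$. These have variances $6$, $6$ and $2$. The data are bounded, the design matrices are identities, and the score families are VC-subgraph. Thus the moment, rank, variance and Donsker conditions (PR1)–(PR4) of Rose et al. (2019) hold.

We have $\sqrt n\,\widehat\mu_{2,1}\leadsto N(0,1)$, and its sandwich variance tends to one. With limiting probability at least $1-\varepsilon_2$, the set $\Xi_n$ therefore contains points with both signs of $\mu_{2,1}$. It lies within $O_P(n^{-1/2})$ of $\mu^*$, so on this event (S2) gives
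$$T_n(0)\le\min_\pm\mathbb G_n\delta^\pm/\sqrt6+o_P(1).$$
The two scores have correlation $1/3$. Hence
$$\limsup P\{T_n(0)\ge0\}\le\frac14+\frac{\arcsin(1/3)}{2\pi}+\varepsilon_2<0.41.$$

The set $\Xi_n^{(b)}$ lies within $O_P(n^{-1/2})$ of the pilot estimate. Since $n/m\to\infty$, the pilot estimate satisfies $\sqrt n|\widehat\mu_{2,1}|\to\infty$ in probability. With probability tending to one, both indicators are therefore constant over $\Xi_n^{(b)}$. By (S2), $T_n^{(b)}(0)=\mathbb G_n^{(b)}\delta_{\widehat\mu}/\varsigma_{\mathbb P_m}+o_P(1)$. The conditional Berry–Esseen theorem completes the proof. ∎
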